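\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{A short proof of the convergence of nonconvex line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sun, Cheng and Jiang gave a global convergence theorem for an abstract descent algorithm followed by an Armijo search, when the objective is a Kurdyka-{\L}ojasiewicz function with a Lipschitz gradient. This note proves their theorem by checking that one scalar sequence is eventually nonincreasing. The only tools are the mean value theorem and the intermediate value theorem, and the desingularizing function need not be concave. Their result on $\ell_0$ regularized least squares is recovered as an application.
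\end{abstract}

\end{frontmatter}

\section{Introduction}
A line search tries to improve an iterate by moving it along a direction that has already been computed. Sun, Cheng and Jiang \cite{SCJ} attach such a search to an abstract method, called Algorithm B, for the problem
\begin{equation}
\min_{x\in\mathbb{R}^N}\Phi(x),
\end{equation}
where $\Phi:\mathbb{R}^N\to\mathbb{R}$ is bounded below and possibly nonconvex. From the current point $x^k$, Algorithm B produces a point $y^k$ subject to two assumptions, in which $\|\cdot\|$ is the Euclidean norm.

\medskip
\textbf{A.1} For some $\nu>0$ and all $k$, $\ \Phi(y^k)\le\Phi(x^k)-\nu\|y^k-x^k\|^2$.\footnote{In \cite{SCJ}, \textbf{A.1} is printed with a plus sign but used with a minus sign; see formula (10) there. The plus sign is a misprint, since it would admit $\Phi\equiv0$ and $x^{k+1}=y^k=-x^k$.}

\textbf{A.2} For some $\beta>0$ and all $k$, $\ \mathrm{dist}(0,\partial\Phi(y^k))\le\beta\|y^k-x^k\|$.
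\medskip

Fix $\alpha>0$, $0<\eta<1$ and $M\in\mathbb{N}$. One iteration of the combined method, \textbf{Algorithm 1}, has two steps.

\medskip
\textbf{Step 1} Compute $y^k$ from $x^k$ by Algorithm B, and put $d^k=y^k-x^k$.

\textbf{Step 2} Let $\eta_k$ be the largest $t\in\{\eta,\eta^2,\ldots,\eta^M\}$ with
\begin{equation}
\Phi(y^k+td^k)\le\Phi(y^k)-\alpha t\|d^k\|^2,
\end{equation}
or $\eta_k=0$ if there is none. Put $x^{k+1}=y^k+\eta_kd^k$.
\medskip

The search may also start from $t=1$, since we use only that $0\le\eta_k\le1$ and $\Phi(x^{k+1})\le\Phi(y^k)$.

The main result of \cite{SCJ}, Theorem 3.5 there, says that a bounded sequence of Algorithm 1 converges to a critical point if $\Phi$ is a Kurdyka-{\L}ojasiewicz (KL) function with a Lipschitz gradient. Its proof is a reduction to the abstract theorem of Attouch, Bolte and Svaiter \cite[Theorem 2.9]{ABS}, which carries the difficulty and rests on a recursion between consecutive step lengths. The simplest earlier arguments known to us avoid that recursion by bounding the gradient at $x^k$ instead of $x^{k+1}$. They are due to Absil, Mahony and Andrews \cite{AMA} for analytic functions, to Arag\'on Artacho, Fleming and Vuong \cite[Theorem 3.1]{AFV} for the same kind of search applied to the difference-of-convex algorithm, and to Bento, Mordukhovich, Mota and Nesterov \cite[Theorem 1]{BMMN} for abstract descent methods. These proofs have four stages. They set aside the case in which the limiting value is attained, bound one step by concavity of the desingularizing function $\varphi$, trap the iterates near an accumulation point by an induction or a first-exit argument, and sum the step lengths.

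In this note, the four stages are replaced by one observation: for an accumulation point $x^*$ and suitable $r,C>0$, the sequence
\begin{equation}\label{potential}
\min\{\|x^k-x^*\|,\,r\}+C\,\varphi\big(\Phi(x^k)-\Phi(x^*)\big)
\end{equation}
is eventually nonincreasing. Because the distance is truncated at $r$, this holds wherever $x^k$ lies, so nothing has to be trapped or summed. We apply the KL inequality at a point between $x^k$ and $x^{k+1}$, and this makes concavity unnecessary. That matters here, because the KL property is defined without concavity in \cite{SCJ} but with it in \cite{ABS,BMMN}, and the two definitions are not equivalent (Remark \ref{example}). We prove the theorem under the weaker definition, as it is stated in \cite{SCJ}.

Several ingredients are borrowed. Bounding displacement by the decrease of $\varphi\circ\Phi$ is the idea of {\L}ojasiewicz \cite{Loj} and Kurdyka \cite{Kur}. Without the truncation, sums like (\ref{potential}) are used in \cite{ABS,AFV,BMMN} to select the index at which the induction starts. Passing from a subsequence to the whole sequence by monotonicity is the classical argument for Fej\'er monotone sequences. Desingularizing functions that need not be concave are studied through level sets by Bolte, Daniilidis, Ley and Mazet \cite{BDLM}, with applications to the proximal algorithm and to convex gradient methods. What this note adds is the truncation and the use of the intermediate point.

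Section 2 recalls the definitions, and Section 3 contains the proof. Section 4 treats $\ell_0$ regularized least squares, and Section 5 closes the note.

\section{Preliminaries}
We write $\partial J$ for the limiting subdifferential \cite{RW} of a lower semicontinuous function $J:\mathbb{R}^N\to\mathbb{R}$, and call $x$ a critical point if $0\in\partial J(x)$. Two standard facts about it suffice: $\partial J(x)=\{\nabla J(x)\}$ when $J$ is $C^1$, and every local minimizer is critical \cite[Exercise 8.8 and Theorem 10.1]{RW}.

\begin{definition}
A differentiable function $J$ has a Lipschitz gradient with constant $L\ge0$ if $\|\nabla J(x)-\nabla J(y)\|\le L\|x-y\|$ for all $x,y$.
\end{definition}

\begin{definition}[{\cite[Definition 2.4]{SCJ}}]\label{KL}
The function $J$ has the KL property at $\bar x$ if there are $\delta\in(0,+\infty]$, a neighborhood $U$ of $\bar x$ and a continuous function $\varphi:[0,\delta)\to[0,+\infty)$, called desingularizing, such that $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\delta)$, and
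\begin{equation}\label{KLineq}
\varphi'\big(J(x)-J(\bar x)\big)\,\mathrm{dist}(0,\partial J(x))\ge1
\qquad\text{whenever } x\in U \text{ and } 0<J(x)-J(\bar x)<\delta.
\end{equation}
It is a KL function if it has this property at every $\bar x$ with $\partial J(\bar x)\ne\emptyset$.
\end{definition}

A $C^1$ function has the KL property at each noncritical point, with a linear $\varphi$, because its gradient is bounded away from zero nearby.

\section{Convergence analysis}
Let $S_k$ denote the segment from $x^k$ to $x^{k+1}$.

\begin{lemma}\label{basic}
Suppose that \textbf{A.1} and \textbf{A.2} hold and that $\Phi$ has a Lipschitz gradient with constant $L$. With $b=\beta+L$, the iterates of Algorithm 1 satisfy $\|x^{k+1}-x^k\|\le2\|d^k\|$ and
\begin{align}
\Phi(x^k)-\Phi(x^{k+1})&\ge\nu\|d^k\|^2,\label{descent}\\
\|\nabla\Phi(z)\|&\le b\|d^k\|\qquad\text{for all } z\in S_k.\label{gradient}
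\end{align}
\end{lemma}
\begin{proof}
Inequality (\ref{descent}) follows from \textbf{A.1} and $\Phi(x^{k+1})\le\Phi(y^k)$. The segment $S_k$ consists of the points $z=y^k+td^k$ with $-1\le t\le\eta_k$, and $\eta_k\le1$. So its length is at most $2\|d^k\|$, and $\|\nabla\Phi(z)\|\le\|\nabla\Phi(y^k)\|+L\|d^k\|\le b\|d^k\|$ by \textbf{A.2}.
\end{proof}

\begin{theorem}[Global convergence]\label{main}
Suppose that \textbf{A.1} and \textbf{A.2} hold and that $\Phi$ is a KL function with a Lipschitz gradient. Then every bounded sequence $\{x^k\}$ generated by Algorithm 1 converges to a critical point of $\Phi$.
\end{theorem}
\begin{proof}
Let $x^*$ be an accumulation point, and subtract a constant from $\Phi$ so that $\Phi(x^*)=0$. By (\ref{descent}) and continuity, $\Phi(x^k)\downarrow0$ and $d^k\to0$. By (\ref{gradient}), $\nabla\Phi(x^k)\to0$, so $x^*$ is critical.

Take $\delta,U,\varphi$ from Definition \ref{KL} at $x^*$, and $r>0$ such that $U$ contains the ball of radius $2r$ about $x^*$. Consider only $k$ so large that $\Phi(x^k)<\delta$ and $2\|d^k\|\le r$, and put
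\[
\rho_k=\min\{\|x^k-x^*\|,\,r\},\qquad \varphi_k=\varphi(\Phi(x^k)),\qquad C=2b/\nu .
\]
We claim that
\begin{equation}\label{claim}
\rho_{k+1}-\rho_k\le C(\varphi_k-\varphi_{k+1}).
\end{equation}
The right side is nonnegative, so we may assume $\rho_{k+1}>\rho_k$. Then $d^k\ne0$ and $\|x^k-x^*\|<r$, whence $\Phi(x^{k+1})<\Phi(x^k)$ and $S_k\subseteq U$. By the mean value theorem,
\[
\varphi_k-\varphi_{k+1}=\varphi'(s)\big(\Phi(x^k)-\Phi(x^{k+1})\big)
\qquad\text{for some } s\in\big(\Phi(x^{k+1}),\Phi(x^k)\big)\subseteq(0,\delta).
\]
By the intermediate value theorem, $s=\Phi(z)$ for some $z\in S_k$. At this point, (\ref{KLineq}) and (\ref{gradient}) give $\varphi'(s)\ge1/(b\|d^k\|)$. With (\ref{descent}), we obtain
\begin{equation}\label{step}
C(\varphi_k-\varphi_{k+1})\ge C\,\frac{\nu\|d^k\|^2}{b\|d^k\|}=2\|d^k\|\ge\|x^{k+1}-x^k\|\ge\rho_{k+1}-\rho_k,
\end{equation}
which proves (\ref{claim}).

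Thus $\rho_k+C\varphi_k$ is eventually nonincreasing. It tends to $0$ along a subsequence on which $x^k\to x^*$, so it tends to $0$. Hence $\rho_k\to0$, that is, $x^k\to x^*$.
\end{proof}

The proof is now complete. The next two remarks concern its scope.

\begin{remark}\label{scope}
Boundedness served only to provide $x^*$, and the KL property was used only at $x^*$. The finite length conclusion of \cite{ABS} is not lost either. Once $x^k\to x^*$, we have $S_k\subseteq U$ for all large $k$. The derivation of (\ref{step}) then gives $\|x^{k+1}-x^k\|\le C(\varphi_k-\varphi_{k+1})$ if $d^k\ne0$, and this bound is trivial if $d^k=0$. Therefore $\sum_{j\ge k}\|x^{j+1}-x^j\|\le C\varphi_k$ for all large $k$.
\end{remark}

\begin{remark}\label{example}
A KL function with a Lipschitz gradient may have no concave desingularizing function, so Theorem \ref{main} covers objectives to which \cite[Theorem 2.9]{ABS} and \cite[Theorem 1]{BMMN} do not apply. Let $D=\{0\}\cup\{2^{-n}:n\ge0\}$ and, for $t\ge0$ and $x\in\mathbb{R}$, define
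\[
g(t)=\mathrm{dist}(t,D)+\min\{t^2,1\},\qquad G(t)=\int_0^tg(u)\,du,\qquad\Phi(x)=G(|x|).
\]
Since $g$ is Lipschitz and $g(0)=0$, the function $\Phi$ has a Lipschitz gradient. Since $g>0$ on $(0,\infty)$, its only critical point is $0$, where $\varphi=G^{-1}$ gives equality in (\ref{KLineq}). So $\Phi$ is a KL function. For $t=2^{-n}$ we have $g(t)=t^2$ and $\Phi(t)\ge\int_{t/2}^t\mathrm{dist}(u,D)\,du=t^2/16$. A concave desingularizing function $\psi$ at $0$ would therefore satisfy, for all large $n$,
\[
\psi(\Phi(t))\ge\Phi(t)\,\psi'(\Phi(t))\ge\frac{\Phi(t)}{g(t)}\ge\frac1{16}.
\]
This contradicts $\psi(s)\to0$ as $s\to0$.
\end{remark}

\section{Application}
Theorem \ref{main} also yields the convergence result of \cite[Corollary 4.2]{SCJ} for the nonsmooth problem
\begin{equation}
\min_{x\in\mathbb{R}^N}\Phi^0(x):=f(x)+\lambda\|x\|_0,\qquad f(x)=\tfrac12\|Ax-c\|^2,
\end{equation}
where $\lambda>0$ and $\|x\|_0$ counts the nonzero entries of $x$. Fix $h>\|A\|^2$ and put $\tau=\sqrt{2\lambda/h}$. Let $\mathrm{H}$ replace by zero each entry of modulus less than $\tau$. \textbf{Algorithm 2} is Algorithm 1 for $\Phi^0$, with iterative hard thresholding \cite{BD} as Algorithm B:
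\begin{equation}\label{iht}
y^k=\mathrm{H}\big(x^k-\tfrac1h\nabla f(x^k)\big).
\end{equation}
As in the proof of \cite[Lemma 4.1]{SCJ}, we first show that the supports settle down.

\begin{lemma}\label{support}
If the sequence $\{x^k\}$ of Algorithm 2 is bounded, there is an index set $I$ such that $\mathrm{supp}(x^k)=\mathrm{supp}(y^k)=I$ for all large $k$.
\end{lemma}
\begin{proof}
Entry by entry, $y^k$ minimizes $\langle\nabla f(x^k),y-x^k\rangle+\frac h2\|y-x^k\|^2+\lambda\|y\|_0$ over $y$. Comparing with $y=x^k$ and expanding the quadratic $f$ gives
\begin{equation}\label{ihtdescent}
0\le\Phi^0(x^{k+1})\le\Phi^0(y^k)\le\Phi^0(x^k)-\tfrac12\big(h-\|A\|^2\big)\|d^k\|^2.
\end{equation}
So $d^k\to0$, and the values of $\Phi^0$ at $x^k$, $y^k$, $x^{k+1}$ differ by amounts tending to $0$. The same holds for $f$, which is uniformly continuous on bounded sets. Hence the integers $\|x^k\|_0$, $\|y^k\|_0$, $\|x^{k+1}\|_0$ are equal for large $k$.

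The nonzero entries of $y^k$ have modulus at least $\tau$, and both $x^k$ and $x^{k+1}$ lie within $\|d^k\|$ of $y^k$. When $\|d^k\|<\tau$, their supports therefore contain that of $y^k$. So the three supports coincide for all large $k$.
\end{proof}

\begin{corollary}
Every bounded sequence $\{x^k\}$ generated by Algorithm 2 converges to a local minimizer, and hence to a critical point, of $\Phi^0$.
\end{corollary}
\begin{proof}
Discard finitely many iterates so that the conclusion of Lemma \ref{support} holds for all $k$. Let $E$ be the space of vectors supported in $I$, and let $q$ be the restriction of $f$ to $E$. At all the points $x^k$ and $y^k$ we have $\Phi^0=q+\lambda|I|$, so (\ref{ihtdescent}) gives \textbf{A.1} for $q$, together with $q(x^{k+1})\le q(y^k)$. By (\ref{iht}), $\nabla q(x^k)=-hd^k$, which gives \textbf{A.2} for $q$ with $\beta=h+\|A\|^2$.

The convex quadratic $q$ is a KL function. Indeed, if $\bar x$ is critical and $\mu>0$ is at most every positive eigenvalue of the Hessian, then $\|\nabla q(x)\|^2\ge2\mu(q(x)-q(\bar x))$, so $\varphi(s)=\sqrt{2s/\mu}$ is desingularizing. Section 3 used nothing about the search except that $0\le\eta_k\le1$ and that it does not increase the objective. Thus Theorem \ref{main} applies on $E$, and $x^k$ converges to a critical point $x^*$ of $q$, which minimizes $q$ by convexity.

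Since $y^k\to x^*$ as well, $|x^*_i|\ge\tau$ for $i\in I$. So every $x$ close enough to $x^*$ has $\mathrm{supp}(x)\supseteq I$ and $f(x)>f(x^*)-\lambda$. If $\mathrm{supp}(x)=I$, then $\Phi^0(x)\ge\Phi^0(x^*)$ because $x^*$ minimizes $q$. Otherwise $\|x\|_0\ge|I|+1$, and again $\Phi^0(x)\ge\Phi^0(x^*)$.
\end{proof}

\section{Conclusion}
The global convergence theorem of \cite{SCJ} follows from the monotonicity of the single sequence (\ref{potential}). Truncating the distance removes the trapping argument and the summation of step lengths. Using the KL inequality inside each step removes concavity, so the theorem holds under the definition with which it was stated.

\end{document}
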